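# Maximum Throughput at Lower Data Transfer Cost: A Hop-Dependent Guarantee, and an Approximation Scheme for Lossy Sensor Networks of Logarithmic Density

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we study the problem of maximizing network throughput with minimal service cost, introduced by Xu, Liang, Jia and Xu. Their algorithm delivers a $(1+\delta)^{-h}$ fraction of the maximum throughput at $1+\rho$ times the minimum cost. Here $\delta$ is the spread of the link reliabilities, $h$ is the network depth, and $\rho$ is the ratio of the penalty rate to the fixed rate.

We first obtain the maximum throughput, for arbitrary reliabilities, with cost ratio $1+(1-1/H)^H\rho<1+\rho/\mathrm e$. When all links are lossy, $H$ is the largest hop count of a most reliable route, taken to be at least 2. The algorithm needs one maximum flow computation and near-linear additional time, and its constant is exact for the flow relaxation at every $H$.

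We then consider networks in the plane with reliabilities bounded away from 1 and at most $\Delta$ nodes in any square whose side is the transmission range. For every fixed $\varepsilon>0$, we obtain the maximum throughput with cost ratio $1+\varepsilon\rho$ in time $2^{O(\Delta)}N^{O(1)}$, where $N$ is the number of nodes. Under the Gap Exponential Time Hypothesis, the exponent cannot in general be reduced to $o(\Delta)$.

**Categories and Subject Descriptors:** C.2.2 [Computer-Communication Networks]: Network Protocols; F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**Keywords:** Unreliable links, routing forest, confluent flow, approximation scheme

## 1. INTRODUCTION

In this paper we study a sensor network that reports to a distant monitoring center through $K$ gateways. Data may be lost on each wireless hop. Every gateway pays a fixed charge for a data quota, and a penalty for whatever exceeds it. The task is to choose routing trees that deliver as much data as possible and, subject to that, cost as little as possible.

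Xu, Liang, Jia and Xu [1] formulated this problem; see also their journal article [2]. Their Theorem 4 assumes that the reliabilities lie in $[p,(1+\delta)p]$ and that every sensor is within $h$ hops of a gateway. The table compares it with our results.

| | Fraction of maximum throughput | Cost ratio | Time |
|---|---|---|---|
| [1, Theorem 4] | $(1+\delta)^{-h}$ | $1+\rho$ | $O(\lvert V\rvert\lvert E\rvert^2)$ |
| Theorem 2: all networks | $1$ | $1+(1-1/H)^H\rho$ | one maximum flow, plus $O((N+\lvert E\rvert)\log N)$ |
| Theorem 3: density $\Delta$ in the plane, reliabilities bounded away from 1, fixed $\varepsilon$ | $1$ | $1+\varepsilon\rho$ | $2^{O(\Delta)}N^{O(1)}$ |

Routing along trees has been studied under the name of confluent flow. Chen et al. [3] round a fractional flow of congestion 1 to a confluent flow of congestion $1+\ln K$. They can also route a third of the demand with congestion 1, which together with Section 3.1 would give cost ratio $1+2\rho/3$. The one-hop case of our problem is a case of budgeted allocation. There, $3/4$ of the fractional value can be achieved [5, 6], and a stronger relaxation gives a slightly better ratio [7]. In contrast, we treat networks of any depth, and determine exactly how the rounding loss grows with the depth.

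We borrow several ideas. Absorbing nodes and cancelling alternating cycles come from [3], with a precursor in [4]. Shifting flow between two leaves is used for budgeted allocation in [6]. Our tight example adapts the layered example of [3], and our dissection of the plane follows the approach of [8, 9]. There are two new ingredients. The first is a system of gateway prices that depend on the number of hops remaining. The second is a rounding of relay loads under which only $O(\Delta)$ bits describe the traffic across the boundary of any rectangle of the dissection.

## 2. PRELIMINARIES

### 2.1 System model

The network is $G=(V\cup GW,E)$, with $n$ sensors, gateways $g_1,\dots,g_K$ and $m$ links. Let $N=n+K$. Every sensor is connected to some gateway. Link $e$ has reliability $p_e\in(0,1]$. Links of reliability 0 can be ignored, since sensors that depend on them deliver nothing and can be attached last.

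A routing forest consists of disjoint trees $T_i$, rooted at the gateways $g_i$, that together contain all sensors. Each sensor generates $\tau r$ data in a monitoring period. The fraction that arrives is the product of the reliabilities along its route.

We measure data in units of the quota $Q$. Let $L_i$ be the amount arriving at $g_i$. The throughput is $\sum_iL_i$, and the service cost is
$$C=KC_f+C_p\sum_{i=1}^K\max\{0,L_i-1\}.$$
As in [1], $\rho=C_p/C_f>1$. Running times count arithmetic operations.

### 2.2 Problem definition

The *MTMC problem* asks for a cheapest forest among those of maximum throughput. Denote its cost by $C^*$.

Let $\pi(v)$ be the largest reliability of a path from $v$ to a gateway, with $\pi(g_i)=1$. Dijkstra's algorithm computes these values. The *weight* of sensor $v$ is $w_v=\pi(v)\tau r/Q$, and $D=\sum_vw_v$. An arc $(u,v)$ leaving a sensor $u$ along a link is *tight* if $\pi(u)=p_{uv}\pi(v)$. Sensor weights therefore never decrease along a tight path.

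**Lemma 1.** *The maximum throughput is $D$, and a forest attains it exactly when all its arcs are tight. In that case $L_i$ is the weight of $T_i$. Any disjoint trees of tight arcs rooted at the gateways extend to such a forest in linear time.*

PROOF. Sensor $v$ delivers at most $w_v$. By induction from the roots, equality holds for all sensors exactly when all arcs are tight. A most reliable path consists of tight arcs. Hence a backward search along tight arcs from the given trees reaches every remaining sensor. □

We call these forests *tight*. For a tight forest put $W=\sum_i\min\{1,L_i\}$, and let $W^*$ be the largest such value. Then $C=KC_f+C_p(D-W)$. Since $\rho>1$, gateway $g_i$ pays at least $C_f\max\{1,L_i\}$. Thus
$$C-C^*=C_p(W^*-W),\qquad C^*\ge C_f\max\{K,D\}.\tag{1}$$

If the tight arcs form an acyclic graph, as they do whenever all $p_e<1$, let $H$ be the larger of 2 and the number of arcs of a longest tight path. Otherwise let $H=n+1$. For uniform reliability $p<1$, we have $H=\max\{2,h\}$. Write
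$$\gamma_H=(1-1/H)^H<1/\mathrm e.$$

We next record a limit on approximation, using a variable gadget familiar from budgeted allocation [5]. There are constants $d$ and $\eta>0$ for which the following problem is NP-hard [10]. Given a 3-CNF formula whose $\nu$ variables each occur in between 1 and $d$ clauses, distinguish whether it is satisfiable or every assignment violates at least an $\eta$ fraction of its clauses. The Gap Exponential Time Hypothesis (Gap-ETH) [11], in its bounded-occurrence form, says that for suitable $d$ and $\eta$ this cannot be done in time $2^{o(\nu)}$.

**Theorem 1.** *There is a constant $c>0$ such that, for every fixed $\rho>1$, finding a tight forest of cost at most $(1+c\rho)C^*$ is NP-hard. Under Gap-ETH it cannot be done in time $2^{o(N)}$. Both claims hold when all nodes are within range of each other and all $p_e\le1/2$.*

PROOF. Create a gateway for each literal. For each variable, create a sensor linked to its two literals with reliability $1/2$. For each clause, create a sensor linked to its literals with reliability $1/(2d)$. Link all other pairs with reliability $1/(4d)$; these links are never tight. Set $\tau r=2Q$. Variable sensors then weigh 1 and clause sensors weigh $1/d$. Also $K=2\nu$ and $N=O(\nu)$.

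Given a satisfying assignment, send each variable sensor to its false literal and each clause sensor to a true literal. The cost is $KC_f$.

Conversely, given a tight forest, declare false the literals that receive variable sensors. Each violated clause causes an excess of $1/d$, and there are at least $\nu/3$ clauses. In the second case of the promise, the cost is therefore at least $(1+\eta\rho/(6d))KC_f$. Take any positive $c<\eta/(6d)$. □

## 3. ALGORITHM FOR ARBITRARY LINK RELIABILITY

In this section we first let sensors split their data among routes, and then remove the splitting.

### 3.1 Fractional routing

Consider flows on the tight arcs, with supplies $0\le z_v\le w_v$, that satisfy
$$\mathrm{out}(v)=\mathrm{in}(v)+z_v\le1\quad(v\in V),\qquad \mathrm{in}(g_i)\le1\quad(1\le i\le K).\tag{2}$$
One maximum flow computation, with each node split in two, finds such a flow of largest value $F=\sum_i\mathrm{in}(g_i)$. Scaling the weights in each tree of a tight forest by $1/\max\{1,L_i\}$ gives a feasible flow. Hence
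$$W^*\le F\le K.\tag{3}$$

When the tight arcs are acyclic, we also arrange that
$$\mathrm{in}(v)>0\ \Longrightarrow\ z_v=w_v.\tag{4}$$
To do so, process the sensors so that heads of arcs precede tails. At $v$, set $z_v=\min\{w_v,\mathrm{out}(v)\}$ and reduce the entering flows to a total of $\mathrm{out}(v)-z_v$. This total is at most the old inflow, because $\mathrm{out}(v)$ has not increased. The flow into the gateways is unchanged.

We call the result the *initial flow*. The supplies $z_v$ are fixed from now on.

### 3.2 Priced load readjustment

The *working graph* consists of the arcs with positive flow. An arc is a *border arc* if it enters a gateway, and an *inner arc* otherwise. Initially $T_i=\{g_i\}$. Let $\ell_i$ be the total supply of the sensors in $T_i$, and let $y_i$ be the flow entering $g_i$ in the working graph. A gateway is *critical* if exactly one arc enters it. We use two operations.

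**Absorption.** Suppose that the only arc leaving sensor $u$ is $(u,g_i)$. Add $u$ to $T_i$, remove it from the working graph, and redirect its entering arcs to $g_i$, merging parallel arcs. Each border arc remembers an original tight arc from its tail into the corresponding tree, and this is the arc used to attach $u$. The operation moves the amount $z_u$ from $y_i$ to $\ell_i$.

**Push.** An *alternating route* is a simple cycle, or a simple path from one critical gateway to another. It uses distinct arcs, and traverses inner arcs forward and border arcs in either direction. Let $\theta$ be the least flow on its forward arcs. Subtract $\theta$ on the forward arcs, add $\theta$ on the backward arcs, and delete the arcs whose flow is now zero.

A route always leaves a sensor by a forward arc. A push therefore preserves conservation at each sensor and does not increase its outflow. It leaves every $y_i$ unchanged, except at the two ends of a path, where the first gateway gains $\theta$ and the last loses $\theta$. The first gateway still has $y_i\le1$, since all its flow comes from one sensor. Thus both operations preserve (2) in the working graph.

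A *phase* of $g_i$ starts whenever $g_i$ is critical and not already in a phase. The tail of its single arc is the *pivot*. The phase ends when the pivot is absorbed or a push deletes the arc. In the latter case $g_i$ never has an arc again. Note that $\ell_i$ is constant during a phase, and that $\ell_i+y_i$ changes only through pushes made during phases.

**Lemma 2.** *A gateway has at most $H$ phases. If it has $H$ phases, with pivots $u_1,\dots,u_H$, then $0<z_{u_H}\le z_{u_{H-1}}$, and $y_i\le z_{u_H}$ throughout phase $H$.*

PROOF. The pivots of a gateway are distinct, which settles the cyclic case, where $H=n+1$. Assume that the tight arcs are acyclic.

Just after $u_j$ is absorbed, every arc entering $g_i$ is a former inner arc entering $u_j$. By induction over later absorptions, the tail of every subsequent arc into $g_i$ reaches $u_j$ along arcs carrying initial flow. In particular $u_{j+1}$ does. Hence $u_j$ starts a tight path of at least $j$ arcs, and $j\le H$.

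If phase $H$ exists, then no tight arc enters $u_H$. Its outflow is therefore $z_{u_H}$, which is positive and bounds $y_i$. Finally, $u_{H-1}$ has positive initial inflow, so (4) gives $z_{u_{H-1}}=w_{u_{H-1}}\ge w_{u_H}\ge z_{u_H}$. □

For $q\in[0,1]$ define
$$\phi_1(q)=\begin{cases}q,&q\le1/2,\\ 1-\dfrac1{4q},&q>1/2,\end{cases}\qquad \phi_k(q)=1-\Big(1-\frac qk\Big)^k\quad(k\ge2).$$
Then $0\le\phi_k(q)\le q$ for all $k\ge1$. Consider a gateway in its $j$th phase, with pivot $u_j$ and remaining quota $q=\max\{0,1-\ell_i\}$. Its *price* is
$$\sigma=\begin{cases}\phi_{H-j}(q),&j<H,\\ \min\{1,q/z_{u_H}\},&j=H.\end{cases}$$
We impose one rule: **every path used for a push starts at a critical gateway of highest price.**

**Lemma 3.** *Let $0\le a\le q\le1$ and $a\le y\le1$. Then $a+(y-a)\sigma\ge y\,\phi_k(q)$ in each of the following cases:*

1. *$k\ge2$ and $\sigma=\phi_{k-1}(q-a)$;*
2. *$k=1$ and $\sigma=\min\{1,(q-a)/z\}$, where $0<z\le a$.*

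PROOF. We have
$$a+(y-a)\sigma-y\big(a+(1-a)\sigma\big)=a(1-y)(1-\sigma)\ge0.$$
It therefore suffices to prove
$$(1-a)(1-\sigma)\le1-\phi_k(q).\tag{5}$$

Suppose that $k\ge3$, or that $k=2$ and $q-a\le1/2$. The left side is the product of $1-a$ and $k-1$ copies of $1-(q-a)/(k-1)$. These $k$ nonnegative numbers sum to $k-q$, so (5) is the inequality of arithmetic and geometric means.

If $k=2$ and $q-a>1/2$, the left side equals
$$\frac14\Big(1+\frac{1-q}{q-a}\Big)\le\frac{1+2(1-q)}4\le\Big(1-\frac q2\Big)^2.$$

Let $k=1$. The case $\sigma=1$ is immediate. Otherwise $\sigma\ge(q-a)/a$. If $q\le1/2$, then $a\le1-a$, so $\sigma\ge(q-a)/(1-a)$, which is (5). If $q>1/2$, the inequality $q(2a-q)\le a^2$ gives
$$(1-a)(1-\sigma)\le\frac{(1-a)(2a-q)}a\le\frac{a(1-a)}q\le\frac1{4q}.\qquad\square$$

**Lemma 4.** *If operations obeying the rule are applied until no arc remains, then $\sum_i\min\{1,\ell_i\}\ge(1-\gamma_H)F$.*

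PROOF. Fix a gateway $g_i$ with $t\ge0$ phases. For phase $j$, let $\ell^{(j)}$, $q_j$ and $\sigma_j$ be its absorbed supply, remaining quota and price. Let $y_j^-$ and $y_j^+$ be its inflow at the start and at the end of the phase, the latter taken before any absorption that ends it. Put $\ell^{(0)}=0$, $q_0=1$ and $\sigma_0=\phi_H(1)=1-\gamma_H$, and let $y_0^+$ be the initial inflow. Define
$$\Phi_j^\pm=1-q_j+\sigma_jy_j^\pm .$$

We have $\sigma_jy_j^+\le\min\{q_j,y_j^+\}$. For $j<H$ this follows from $\sigma_j\le q_j\le 1$ and $y_j^+\le1$. For $j=H$ it follows from $y_H^+\le z_{u_H}$. Hence
$$\Phi_j^+\le\min\{1,\ell^{(j)}+y_j^+\}.\tag{6}$$

We claim that $\Phi_{j+1}^-\ge\Phi_j^+$ for $0\le j<t$. If $q_{j+1}=0$, the left side is 1 and (6) applies. Otherwise put $a=\ell^{(j+1)}-\ell^{(j)}$. Then $q_{j+1}=q_j-a$ and $y_{j+1}^-=y_j^+-a$. The claim becomes
$$a+(y_j^+-a)\sigma_{j+1}\ge y_j^+\phi_{H-j}(q_j),$$
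which is Lemma 3 with $k=H-j$. When $k=1$, its hypothesis holds because $u_{H-1}$ was absorbed between the two phases, so that $a\ge z_{u_{H-1}}\ge z_{u_H}>0$.

The final value of $\ell_i$ is $\ell^{(t)}+y_t^+$. By (6) and the claim,
$$\min\{1,\ell_i\}\ge(1-\gamma_H)y_0^++\sum_{j=1}^t\sigma_j(y_j^+-y_j^-).$$
Sum over all gateways. The first terms add up to $(1-\gamma_H)F$. To the remaining terms, a push on a cycle contributes nothing. A push on a path contributes $\theta$ times the price of its first gateway, minus $\theta$ times the price of its last. By the rule, this is nonnegative. □

### 3.3 Finding alternating routes

**Lemma 5.** *The working graph can be emptied by operations obeying the rule in $O((N+m)\log N)$ time.*

PROOF. We maintain a set $M$ of working arcs, initially empty, that forms a forest when directions are ignored. Each tree of $M$ has a root, and *every inner arc of $M$ points toward that root*. A *block* is a component formed by the border arcs of $M$, possibly a single vertex. An *exit* of a sensor is an arc leaving it, and an exit of a gateway is an arc entering it.

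We absorb whenever possible. If arcs remain and no absorption is possible, let $s$ be a critical gateway of highest price. If there is none, let $s$ be any vertex incident with an arc. Let $B$ be the block containing the root of the tree of $s$. Moving the root within $B$ preserves the invariant.

*Case one: $B$ contains a critical gateway $g\ne s$.* Move the root to $g$. The path in $M$ from $s$ to $g$ is an alternating route obeying the rule, and we push along it.

*Case two: $B$ contains no such gateway.* We claim that some $v\in B$ has an exit $e\notin M$. No inner arc of $M$ leaves a vertex of $B$, since the path from such a vertex to the root consists of border arcs.

- If $B$ is a single vertex, that vertex is incident with an arc. It has an exit by (2), and no exit of it lies in $M$.
- Otherwise the tree $B$ has a leaf $v\ne s$. This leaf is neither a critical gateway nor an absorbable sensor, so it has at least two exits. Only one of them lies in $M$.

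Move the root to $v$, and let $v'$ be the other end of $e$. If $v'$ lies in another tree, add $e$ to $M$ and make $v'$ the parent of $v$. Otherwise $e$ and the path from $v'$ to $v$ form an alternating cycle, and we push along it.

An arc that is deleted, redirected or merged is regarded as destroyed. If it belongs to $M$, it is cut, and its child end becomes a root. This preserves the invariant. An absorption creates at most one border arc for each inner arc it destroys, and inner arcs are never created. Thus $O(m)$ arcs exist during the whole run. Each enters $M$ at most once, and each operation destroys an arc. There are consequently $O(m)$ steps and cuts.

Two standard data structures perform these in $O(\log N)$ amortized time each.

- Dynamic trees, in the form of [12], store a value for each direction of each edge. They support linking, cutting, finding and changing the root, and finding the minimum along a path to the root. They can also subtract a number along such a path while adding it in the opposite direction. For an arc of flow $f$ we store $f$ forward and $3-f$ backward, so the minimum on a route is attained at a forward arc.
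- Euler-tour trees [13] maintain the blocks under links and cuts, and report marked vertices of a block. We use one mark for critical gateways and another for vertices with an exit outside $M$.

Finally, a heap stores the prices. There are at most $n+K$ phases, and each price takes $O(\log H)$ multiplications. □

### 3.4 Algorithm

**Algorithm 1** `Priced_Forest`

**Input:** the network, its link reliabilities and the data plan
**Output:** a routing forest

1. Compute the weights, the tight arcs and $H$.
2. Compute the initial flow of Section 3.1.
3. Absorb and push as in Lemma 5 until no arc remains.
4. Extend the trees $T_i$ by Lemma 1, and **return** the forest.

**Theorem 2.** *For arbitrary link reliabilities, the deterministic algorithm* `Priced_Forest` *achieves the maximum throughput at a service cost*
$$C\le C^*+\gamma_HKC_p\le\Big(1+\Big(1-\frac1H\Big)^H\frac{C_p}{C_f}\Big)C^*.$$
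*It uses one maximum flow computation on $O(N)$ vertices and $O(N+m)$ arcs, and $O((N+m)\log N)$ additional time.*

PROOF. The forest is tight, and $L_i\ge\ell_i$ for every $i$. Lemma 4 and (3) give $W^*-W\le\gamma_HF\le\gamma_HK$. Now apply (1). The time bound follows from Lemma 5. □

When $K\le n$, as in [1], the $O(nm)$ bound for maximum flow [14] makes the total time $O(|V||E|)$.

## 4. ALGORITHM FOR NETWORKS OF LIMITED DENSITY

In this section the nodes have known positions in the plane, scaled so that every link has length at most 1. We assume that every axis-parallel unit square contains at most $\Delta$ nodes, and that $p_e\le p<1$ for all links. The reliabilities need not be equal.

Fix $\varepsilon\in(0,1)$ and put $\xi=\varepsilon/2$. Hidden constants may depend on $p$ and $\varepsilon$. Distances are measured in the maximum norm. Since $W$ and $D$ add over connected components, we assume that $G$ is connected.

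### 4.1 Region dissection

Let $s_0=(132/\xi)^2$, and enclose the network in a square of side $\max\{N,s_0\}$. A rectangle whose longer side is at most $s_0$ is a *cell* and is not divided.

Any other rectangle $P$, with longer side $s$, is divided as follows. Put $b(s)=\lfloor\sqrt s\rfloor$. The middle third of $P$ contains at least $\lfloor\sqrt s/6\rfloor\ge\sqrt s/12$ disjoint open strips of width $2b(s)$, perpendicular to the longer side. Choose the strip in which the sensors of $P$ have least total weight, and call those sensors *muted*. Cut $P$ into two parts along the center line of this strip, assigning the nodes on the line to one part.

Every cell has both sides at least $s_0/3$. Hence there are $O(N^2)$ rectangles, and each node has neighbors in $O(1)$ cells.

**Lemma 6.** *The muted sensors weigh at most $\xi D$. Every unmuted sensor is at distance at least $b(s)$ from the cut of any rectangle with longer side $s$.*

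PROOF. Dividing $P$ mutes at most a $12/\sqrt s$ fraction of its weight. Along a chain of nested rectangles, the longer side never increases, and it falls to at most $2/3$ of its value in every two steps. Summing over the divided rectangles that contain a given sensor,
$$\sum\frac{12}{\sqrt s}\le\frac{24}{(1-\sqrt{2/3})\sqrt{s_0}}\le\xi .$$
This proves the first claim.

The second claim is immediate for the sensors of $P$. For any other unmuted sensor $u$, let $P'$ be the smallest ancestor of $P$ to which $u$ belongs, and let $s'\ge s$ be its longer side. The cut line of $P'$ separates $u$ from $P$, and $u$ is at distance at least $b(s')\ge b(s)$ from that line. □

### 4.2 Rounded relay loads

A *labelled routing* gives each sensor $v$ an integer label $x_v\ge0$ and, if $x_v>0$, a parent $\mathrm{par}(v)$ along a tight arc. It must satisfy
$$\xi w_vx_v\le w_v+\sum_{u:\,\mathrm{par}(u)=v}\xi w_ux_u\qquad(v\in V).\tag{7}$$
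Its *value* is $\sum_i\min\{1,\sum_{u:\,\mathrm{par}(u)=g_i}\xi w_ux_u\}$.

The tight arcs are acyclic, so giving the remaining sensors arbitrary tight parents produces a tight forest. By (7) and induction, $\xi w_vx_v$ is at most the weight of the subtree of $v$. The forest therefore has $W$ at least the value of the labelled routing.

For a set $S$ of sensors, define
$$\beta(S)=\frac1{\xi(1-p)}\sum_{u\text{ unmuted}}p^{\lfloor\mathrm{dist}(u,S)\rfloor},\qquad\beta(\emptyset)=0.$$

**Lemma 7.** *Some labelled routing has value at least $W^*-\varepsilon D$ and satisfies $\sum_{v\in S}x_v\le\beta(S)$ for every $S\subseteq V$.*

PROOF. Take an optimal tight forest. Let $\hat w_v=0$ if $v$ is muted, and $\hat w_v=w_v$ otherwise. From the leaves upward, set
$$x_v=\Big\lfloor\Big(\hat w_v+\sum_{u\text{ child of }v}\xi w_ux_u\Big)\Big/(\xi w_v)\Big\rfloor .$$
Keep the parents of the sensors with positive labels. Then (7) holds. Muting removes weight at most $\xi D$, and the rounding at $v$ removes at most $\xi w_v$. The value is thus at least $W^*-2\xi D$.

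Moreover, $x_v\le\xi^{-1}\sum_uw_u/w_v$, where $u$ ranges over the unmuted sensors in the subtree of $v$. If $v$ is $k$ hops above $u$, then $w_u/w_v\le p^k$ and $k\ge\mathrm{dist}(u,v)$. A fixed $u$ has at most one such ancestor for each $k\ge0$. Its contribution to the resulting bound on $\sum_{v\in S}x_v$ is therefore at most $\xi^{-1}\sum_{k\ge\mathrm{dist}(u,S)}p^k$. Summing over $u$ proves the claim. □

For a cell $P$, let $S_P$ be the set of its sensors. For a divided rectangle $P$, let $S_P$ be the set of its sensors within distance 1 of its cut. If $P$ has longer side $s$, then at most $\Delta(s+2k+5)^2$ nodes lie within distance $k+1$ of $S_P$. For a cell, this gives $|S_P|+\beta(S_P)=O(\Delta)$. For a divided rectangle, Lemma 6 shows that only the terms with $k\ge b(s)-1$ occur, so
$$|S_P|=O(\Delta s),\qquad\beta(S_P)=O\big(\Delta s^2p^{b(s)}\big).\tag{8}$$

### 4.3 Algorithm

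A *record* of a divided rectangle $P$ lists some sensors of $S_P$. For each, it specifies a positive label and a cell, in the opposite part of $P$, that contains a neighbor of that sensor. The labels must sum to at most $\beta(S_P)$. The record asserts that exactly these sensors of $P$ have parents in the opposite part, and that those parents lie in the specified cells.

**Algorithm 2** `Dissect`

**Input:** a rectangle $P$ and a record for each of its proper ancestors
**Output:** labels and child sets for the nodes of $P$, and their value

1. If $P$ is divided, try every record of $P$. For each, call `Dissect` on both parts and add the values. **Return** the best result.
2. If $P$ is a cell and one of its sensors is listed in two records, **return** $-\infty$.
3. Otherwise, try every labelling of $S_P$ that agrees with the records and has sum at most $\beta(S_P)$.
4. For each labelling, let $U$ consist of the outside sensors that the records direct to $P$, and the unlisted sensors of $P$ with positive labels. Give the members of $U$ tight parents in $P$, so that (7) holds at the sensors of $P$ and the value of its gateways is largest.
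5. **Return** the best result, or $-\infty$ if there is none.

**Theorem 3.** *Fix $p<1$ and $\varepsilon\in(0,1)$. Suppose that the nodes have known positions in the plane, that every link has length at most $R$ and reliability at most $p$, and that every axis-parallel $R\times R$ square contains at most $\Delta$ nodes. Then a forest of maximum throughput and cost at most $(1+\varepsilon C_p/C_f)C^*$ can be found deterministically in time $2^{O(\Delta)}N^{O(1)}$.*

PROOF. Call `Dissect` on the enclosing square.

An arc between two cells is described by the record of their lowest common ancestor, and both cells receive that record. Feasible results for the cells therefore combine into a labelled routing whose value is the sum of their values. Conversely, the tail of an arc between the two parts of $P$ lies in $S_P$. The routing of Lemma 7 thus induces a valid record at every divided rectangle and a feasible choice in every cell. The resulting tight forest has $W\ge W^*-\varepsilon D$, and (1) gives the cost bound.

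We now count the records of a divided rectangle with longer side $s$. A record is a nonnegative integer vector, indexed by $J=O(\Delta s)$ pairs of a sensor and a cell, with sum at most $X=\lfloor\beta(S_P)\rfloor$. By (8), the number of records is at most
$$\binom{J+X}{X}=\sum_k\binom Jk\binom Xk\le\sum_k\frac{(JX)^k}{(k!)^2}\le\mathrm e^{2\sqrt{JX}}\le\exp\!\Big(O\big(\Delta s^{3/2}p^{b(s)/2}\big)\Big).$$
Along any chain of rectangles, $\sum s^{3/2}p^{b(s)/2}=O(1)$, because at most two values of $s$ lie in any interval $[a,3a/2)$. Each rectangle is therefore called $2^{O(\Delta)}$ times.

A call on a cell tries $2^{O(\Delta)}$ labellings, and $|U|=O(\Delta)$. For Step 4, process the nodes of the cell one at a time. For each subset of $U$, store the best value obtainable by distributing that subset among the nodes processed so far. Feasibility and value at a node depend only on its own set of children, so each node requires $3^{|U|}$ transitions. As there are $O(N^2)$ rectangles, the time bound follows. □

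For a fixed ratio $\rho$ and $\Delta=O(\log N)$, Theorem 3 is a polynomial-time approximation scheme. This density condition holds with high probability when the nodes are placed uniformly at random with $O(\log N)$ expected nodes per $R\times R$ square.

The instances of Theorem 1 satisfy the hypotheses with $p=1/2$ and $\Delta=N$. Under Gap-ETH, time $2^{o(\Delta)}N^{O(1)}$ is therefore impossible for $p=1/2$ and $\varepsilon\le c$.

## 5. PERFORMANCE EVALUATION

In this section we evaluate the guarantee of `Priced_Forest` analytically. We first show that no rounding can improve its constant relative to the flow value.

**Theorem 4.** *For every $H\ge2$, there is a network graph of depth $H$ and uniform reliability $1/2$ in which $F=K$ and $W^*=(1-\gamma_H)K$.*

PROOF. Set $\tau r=Q/H$. For $0\le j\le H-1$, create a layer of $n_j=(H-1)^jH^{H-1-j}$ *hubs*. Layer 0 consists of the $K=H^{H-1}$ gateways. Join consecutive layers completely, and attach pendant sensors as follows:

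- 2 to each gateway;
- $2^{j+1}-2$ to each hub of layer $j$, for $1\le j\le H-2$;
- $H2^H-2$ to each hub of layer $H-1$.

A sensor at depth $j$ weighs $2^{-j}/H$. A hub and its pendant sensors therefore weigh 1 in the last layer, and $1/H$ in every other layer. Since $n_{j+1}/n_j=1-1/H$, splitting the flow evenly between layers routes all the weight, with exactly one unit passing through each hub. Thus $F=D=K$.

In a tight forest, a tree with $k\ge1$ hubs of the last layer contains a hub of each of the other $H-1$ layers. Its load exceeds 1 by at least $k-1/H\ge k(1-1/H)$. The total excess is at least $n_{H-1}(1-1/H)=\gamma_HK$, so $W^*\le(1-\gamma_H)K$. Lemma 4 gives equality. □

The example can be placed in the plane if the reliabilities are allowed to differ. Put all nodes within range of each other, and give each added link a reliability below $2^{-H}$.

We next compare the guaranteed cost ratios for the three data plans of [1]. We take 1 GB = 1000 MB and round the ratios up.

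| Plan | $\rho$ | Bound of [1] | $H=2$ | $H=5$ | Any $H$ |
|---|---|---|---|---|---|
| I | 40/19 | 3.11 | 1.53 | 1.69 | 1.78 |
| II | 80/29 | 3.76 | 1.69 | 1.91 | 2.02 |
| III | 200/39 | 6.13 | 2.29 | 2.69 | 2.89 |

## 6. CONCLUSION

In this paper we first showed that the maximum throughput can be achieved in every network with cost ratio $1+(1-1/H)^HC_p/C_f$, using a single maximum flow computation. We then gave an approximation scheme for networks in the plane with logarithmic density and reliabilities bounded away from 1. We finally showed that the constant $(1-1/H)^H$ is exact for the flow relaxation. We have not shown that it is the best constant attainable in polynomial time, and that question remains open.
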